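# An Error Analysis of Lipschitz-Constrained Flow Matching with Shared Noise: A Codimension Threshold and Mode Dropping

Claude

*Autonomous unpublished manuscript*

## Abstract

The Flow Matching (FM) estimator of Zhou & Liu (2025) pairs each of $n$ data points with the same bank of $m$ time–noise draws. Their guarantee needs more draws than network weights. We ask what is generated when the bank is smaller. We consider bounded targets in a fixed dimension $d$, with a fixed stopping time and speed bound. The loss is minimized over all velocity fields with Lipschitz constants $\gamma_1$ in space and $\gamma_2$ in time, where $\gamma_2\ge\gamma_1\to\infty$.

For a regular $k$-dimensional target, the critical bank size is $\gamma_2\gamma_1^{d}(\gamma_1^{-k}+1/n)$. Far above it, every minimizer generates the target. Far below it, any prescribed law on the unit cube is generated by some minimizer. With enough data, the cost is therefore set by the *codimension*. If the target mixes several dimensions and $m$ lies well between their thresholds, every minimizer generates only the high-dimensional part, although it fits the clipped training labels of the low-dimensional part. These statements hold asymptotically in Wasserstein-2 distance, up to an explicit early-stopping and clipping error. Fresh noise removes the effect without adding terms to the loss.

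## 1. Introduction

FM trains a velocity field by regression along segments that join noise to data (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). Zhou & Liu (2025) give an end-to-end analysis of a particular empirical objective. They draw data $x_1,\dots,x_n$ from the target $\pi_1$ and, independently, a *bank* $(t_j,z_j)_{j\le m}$ from $\mathrm{Unif}[0,T]\otimes\mathcal N(0,I_d)$. They then use all pairs:

$$
\widehat{\mathcal L}(v)=\frac1{nm}\sum_{i,j}\|Y_{ij}-v(q_{ij})\|^2,\qquad q_{ij}=\big(t_jx_i+(1-t_j)z_j,\;t_j\big),\qquad Y_{ij}=x_i-z_j. \tag{1}
$$

Their networks are bounded and Lipschitz in both space and time, and they take $m\asymp n$.

How large must the bank be, and what goes wrong when it is too small? Each bank element places one shrunken, shifted copy of the data set at time $t_j$. A few copies of a high-dimensional set fill space, whereas copies of a low-dimensional set tend to miss one another. On an isolated copy the label is a function of position, namely $(y-z_j)/t_j$. A flexible field can fit these labels inside a thin region where generated trajectories spend almost no time.

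We make this precise for bounded targets, fixed dimension and growing Lipschitz constants. Our contributions are the following.

- We identify the law generated by every minimizer over the Lipschitz class, when each part of the target is far above or far below a coverage threshold and some part is above it. That law is the target *conditioned on the covered part*.
- For regular $k$-dimensional targets, we locate the critical bank size with no logarithmic gap.
- We prove a generalization bound for (1) that does not depend on network size. It applies to the finite networks of Zhou & Liu (2025).

### 1.1. Assumptions

Put
$$
\rho\big((y,t),(y',t')\big)=\gamma_1\|y-y'\|_\infty+\gamma_2|t-t'|.
$$
Let $\mathcal F$ be the class of all $v:\mathbb R^d\times[0,T]\to[-K,K]^d$ whose coordinates are $1$-Lipschitz for $\rho$. It contains the networks of Zhou & Liu (2025), whatever their size, after their $\gamma_1$ is multiplied by $\sqrt d$. For a tolerance $\Delta\ge0$, the set of near-minimizers is
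$$
\widehat{\mathcal V}=\big\{v\in\mathcal F:\ \widehat{\mathcal L}(v)\le\min\nolimits_{\mathcal F}\widehat{\mathcal L}+\Delta\big\}.
$$
We write $\pi^v$ for the law generated by $v$ at time $T$ from a fresh Gaussian seed.

**Assumption 1.1** (Bounded support). The target $\pi_1$ is supported on $[0,1]^d$.

**Assumption 1.2** (Growing Lipschitz constants). The dimension $d$, the target, $T\in(0,1)$ and $K\ge2/(1-T)$ are fixed. The quantities $m,\gamma_1,\gamma_2,\Delta$ depend on $n\to\infty$, with $\gamma_2\ge\gamma_1\to\infty$ and $\Delta=o(\gamma_1^{-d})$. Sampling uses the exact ODE or Euler steps of length at most $1/\gamma_2$.

Let $B(x,r)$ be the closed $\ell^\infty$ ball. The *coverage* of a point $x$ is
$$
\Lambda(x)=\frac{m}{\gamma_2\gamma_1^d\,\big(\pi_1(B(x,1/\gamma_1))+1/n\big)}.
$$

**Assumption 1.3** (Separated coverage). There is a fixed Borel set $H$ such that, in $\pi_1$-measure, $\Lambda\to\infty$ on $H$ and $\Lambda\to0$ off $H$.

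Coverage is *low* where the target is *concentrated*. The error caused by early stopping and by the speed bound is at most
$$
e_{K,T}=(1-T)\sqrt{2d}+7d\,e^{-K^2/32},
$$
which tends to zero as $T\to1$.

### 1.2. Main Results

The proofs are in Appendix C.2. We write $\operatorname{clip}$ for the projection onto $[-K,K]^d$.

**Theorem 1.4** (Mode dropping). *Suppose Assumptions 1.1–1.3 hold.*

*(a) If $\pi_1(H)>0$, then*
$$
\sup_{v\in\widehat{\mathcal V}}W_2\big(\pi^v,\ \pi_1(\cdot\mid H)\big)\le e_{K,T}+o_P(1).
$$

*(b) The clipped labels of the data outside $H$ are fitted:*
$$
\sup_{v\in\widehat{\mathcal V}}\ \frac1{nm}\sum_{i:\,x_i\notin H}\ \sum_j\|v(q_{ij})-\operatorname{clip}Y_{ij}\|^2=o_P(1).
$$

The set $H$ can have arbitrarily small positive mass. For power-law bank sizes, it is determined by local dimension.

**Corollary 1.5** (Dimension filter). *Suppose Assumptions 1.1 and 1.2 hold, and that $k(x)=\lim_{r\to0}\log\pi_1(B(x,r))/\log r$ exists $\pi_1$-almost everywhere. Let*
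$$
m=\gamma_2\,\gamma_1^{\,d-k_*+o(1)},\qquad n\ge\gamma_1^{\,k_*+c}\quad\text{for some }c>0,
$$
*where $\pi_1(k=k_*)=0$ and $\pi_1(k>k_*)>0$. Then Theorem 1.4 holds with $H=\{x:k(x)>k_*\}$.*

For example, let $d=2$, and put 99% of the mass uniformly on a segment and 1% uniformly on the square. Take $\gamma_1=\gamma_2=\lambda\to\infty$, $m\asymp\lambda^{3/2}$ and any $n\ge\lambda^2$. Every minimizer generates the uniform law on the square, up to $e_{K,T}+o_P(1)$. More data does not bring the segment back.

Call $\pi_1$ *$k$-regular* if $\pi_1(B(x,r))\asymp r^k$, uniformly for $x$ in its support and $r\le1$. Define
$$
m_*=\gamma_2\gamma_1^{d-k}+\gamma_2\gamma_1^d/n. \tag{2}
$$

**Theorem 1.6** (Codimension threshold). *Suppose Assumptions 1.1 and 1.2 hold and $\pi_1$ is $k$-regular.*

*(a) If $m/m_*\to\infty$, then $\sup_{v\in\widehat{\mathcal V}}W_2(\pi^v,\pi_1)\le e_{K,T}+o_P(1)$.*

*(b) If $m/m_*\to0$, then for every probability measure $\nu$ on $[0,1]^d$ there are exact minimizers $v$ of (1) over $\mathcal F$ with $W_2(\pi^v,\nu)\le e_{K,T}+o_P(1)$.*

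For a full-dimensional regular target and $n\ge\gamma_1^d$, a bank of size $m\gg\gamma_2$ is thus enough, however fast $\gamma_1\le\gamma_2$ grows. The last result shows that sharing is the cause of the failure in Theorem 1.4.

**Theorem 1.7** (Fresh noise). *Suppose Assumptions 1.1 and 1.2 hold. Replace (1) by an average of $nm$ terms, each using an independent uniform data index and an independent time–noise draw. If $nm/(\gamma_2\gamma_1^d)\to\infty$, then*
$$
\sup_{v\in\widehat{\mathcal V}}W_2(\pi^v,\pi_1)\le e_{K,T}+o_P(1).
$$

Since $\Lambda\le nm/(\gamma_2\gamma_1^d)$, this condition holds whenever Theorem 1.4(a) applies.

### 1.3. Related Work

**Finite Noise Samples** The closest work is Zhou & Liu (2025, Theorem 4.4). Its bank term is, up to other factors, the square root of the number of weights divided by $m$. Our lower bounds concern banks too small for that term to vanish, so the results do not conflict.

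A recent analysis (arXiv:2612.19301) treats the all-pairs design through a random matching of $\min(n,m)$ pairs. Another (arXiv:2612.42058) observes, in a scalar example, that one time shared by all observations invalidates a risk bound proved for independent times. George et al. (2025) study the number of independent noise draws per example in a random-feature model. We know of no earlier result that gives a threshold for the shared bank or identifies the law generated below it.

**Intrinsic Dimension and Memorization** Low-dimensional structure reduces the amount of *data* needed (Oko et al., 2023; Chen et al., 2023; Hao & Ji, 2026). For the shared *noise* it has the opposite effect. Memorization usually means that training points are reproduced (Biroli et al., 2024), whereas here the fitted data are the ones omitted. Reu et al. (2025) show that a field can memorize fixed pairings whose segments do not cross. Harmless spikes around training points are familiar from interpolating regression (Belkin et al., 2019).

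**Techniques** That all-pairs averages have a smoothing effect is classical (Frees, 1994). We use the extension formula of McShane (1934) and a path-counting argument of the kind used for greedy lattice animals (Cox et al., 1993). A small $L^2$ velocity error need not give a small Wasserstein error (Y. Zhou, 2026). We instead control the error along all sampling paths from bounded seeds at once, which avoids the factor $e^{\gamma_1}$.

## 2. Preliminaries

**Notations** The norm $\|\cdot\|$ is Euclidean. Set
$$
\delta=1/\gamma_1,\qquad\tau=1/\gamma_2,\qquad\theta=m\tau\delta^d.
$$
A $\rho$-ball $B_\rho(p,A)$ in $\mathbb R^{d+1}$ has volume $c_dA^{d+1}\tau\delta^d$. A *cube* is a member of the half-open grid of side $\delta$ in $\mathbb R^d$. The empirical law of the data is $\mu$. Constants $c,C$ may depend on quantities that are fixed before $n\to\infty$. Statements about all near-minimizers are proved on measurable events that do not depend on the near-minimizer.

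**Flow Matching** For a fixed $x$, the point $(y,t)=(tx+(1-t)z,t)$ produced by one bank element has density
$$
\phi_x(y,t)=T^{-1}\big(2\pi(1-t)^2\big)^{-d/2}\exp\Big(-\frac{\|y-tx\|^2}{2(1-t)^2}\Big)\le C.
$$
Its label is $x-z=(x-y)/(1-t)$. For a finite measure $\nu$ on $[0,1]^d$, put
$$
p^\nu=\int\phi_x\,\nu(dx),\qquad h^\nu=\int\frac{x-y}{1-t}\,\phi_x\,\nu(dx),
$$
and let $v^\nu=h^\nu/p^\nu$ when $\nu\neq0$. This is the FM velocity of the normalization of $\nu$. It is smooth and uniformly Lipschitz in $y$ for $t\le T$ (Zhou & Liu, 2025, Lemma D.5). For a probability measure $\nu$, its flow carries $X_0\sim\mathcal N(0,I_d)$ to the law of $(1-T)X_0+TX_1$, where $X_1\sim\nu$ is independent of $X_0$ (Liu et al., 2023).

The superscript $H$ refers to $\nu=\pi_1|_H$. The population loss $\mathcal L(v)$ is the expectation of (1).

**A Hitting Bound** Suppose a set $E$ is covered by $N_E$ cubes. For fixed $A$, any point $p$ and one bank element $(t,z)$,
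$$
\mathbb P\big(\exists x\in E:\ (tx+(1-t)z,t)\in B_\rho(p,A)\big)\le C\,N_E\,\tau\delta^d. \tag{3}
$$
Indeed, moving $x$ to the center of its cube changes the $\rho$-distance by at most $1$, and $\phi_x\le C$.

Section 3 records properties of $\mathcal F$. Section 4 studies the learned field, and Section 5 passes to trajectories.

## 3. Approximation

Values prescribed on a finite set affect a field in $\mathcal F$ only near that set.

**Lemma 3.1** (Patching). *Let $S$ be finite, and let $f:S\to[-K,K]^d$ have $1$-Lipschitz coordinates for $\rho$. For every $u\in\mathcal F$, some $v\in\mathcal F$ equals $f$ on $S$ and equals $u$ wherever $\rho(\cdot,S)\ge2K$.*

*Proof.* If $S$ is empty, take $v=u$. Otherwise, for each coordinate $a$ put
$$
f_a^-=\max_{q\in S}\{f_a(q)-\rho(\cdot,q)\},\qquad f_a^+=\min_{q\in S}\{f_a(q)+\rho(\cdot,q)\},
$$
and $v_a=\max\{f_a^-,\min(u_a,f_a^+)\}$. This function is $1$-Lipschitz. It lies in $[-K,K]$ because $f_a^-\le K$ and $f_a^+\ge-K$. On $S$ we have $f_a^-=f_a^+=f_a$. At distance at least $2K$ from $S$, we have $f_a^-\le-K$ and $f_a^+\ge K$. $\square$

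**Neural Network Structure** The loss depends on finitely many values of $v$, so Lemma 3.1 and compactness give a minimizer over $\mathcal F$. With $u=0$ and $S$ the training set, the formula above is a ReLU network with $O_d(nm)$ nonzero weights. Minimizers over sufficiently large ReLU networks in $\mathcal F$ are therefore exact minimizers over $\mathcal F$.

**Lemma 3.2** (Clipping and early stopping). *Let $\nu$ be a probability measure on $[0,1]^d$ and $K\ge2/(1-T)$. Let $u$ be continuous, uniformly Lipschitz in $y$, and valued in $[-K,K]^d$. Suppose $u=\operatorname{clip}v^\nu$ on $[-K,K]^d\times[0,T]$. Then the exact flow of $u$ generates at time $T$ a law within $e_{K,T}$ of $\nu$ in $W_2$.*

The proof is in Appendix A.

## 4. Generalization

We begin with a nonasymptotic bound that needs neither Assumption 1.2 nor Assumption 1.3.

**Theorem 4.1** (Size-free generalization). *Suppose Assumption 1.1 holds, $\gamma_1,\gamma_2,K\ge1$, and $\pi_1(B(x,r))\le C_0r^k$ for all $x$ and $r>0$, where $0\le k\le d$. With $m_*$ as in (2),*
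$$
\mathbb E\sup_{v\in\mathcal F}|\widehat{\mathcal L}(v)-\mathcal L(v)|\le C\Big((m_*/m)^{1/(d+3)}+n^{-1/2}\Big).
$$
*The constant depends only on $d,C_0,K,T$, and is polynomial in $K$, $1/T$ and $1/(1-T)$.*

The proof is in Appendix B.1. Every bounded target is allowed with $k=0$. In the consistency theorem of Zhou & Liu (2025), the quantities $K,\gamma_1,\gamma_2$ and $1/(1-T)$ are polylogarithmic in $n$. A polylogarithmic bank thus makes the generalization error of their networks vanish, whereas their bound needs $m\gg n^{(d+1)/(d+5)}$. We have not optimized the exponent in Theorem 4.1.

### 4.1. Error Decomposition

Assumptions 1.1–1.3 are in force in this subsection, and the proofs are in Appendix B.2. Given $b>1$, call a data point *light* if its cube has $\mu$-mass at most $\theta/b$. Call it *heavy* if that mass is at least $b\theta$, and *intermediate* otherwise. At most $1/(b\theta)$ cubes contain heavy points.

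**Lemma 4.2** (Splitting the data). *One can choose $b=b_n\to\infty$ so that the following two fractions of the data tend to zero in mean: the points in $H$ that are not light, and the points outside $H$ that are not heavy.*

Fix this choice. Fix also $R>0$, $t_0\in(0,T/3)$ and an integer $\ell\ge2$, and put $\mathcal R=[-R,R]^d\times[t_0,T]$. A *cell* is a member of the space–time grid with spatial side $\delta/\ell$ and duration $\tau/\ell$. For a cell $\mathsf c$, define
$$
\widehat P(\mathsf c)=\frac1{nm}\sum_{i,j}\mathbf 1\{q_{ij}\in\mathsf c\},\qquad
\widehat F(\mathsf c)=\frac1{nm}\sum_{i,j}Y_{ij}\mathbf 1\{q_{ij}\in\mathsf c\},
$$
and let $P(\mathsf c)=\int_{\mathsf c}p^H$ and $F(\mathsf c)=\int_{\mathsf c}h^H$. The cell is *accurate* if
$$
|\widehat P(\mathsf c)-P(\mathsf c)|\le P(\mathsf c)/\ell,\qquad\|\widehat F(\mathsf c)-F(\mathsf c)\|_\infty\le P(\mathsf c)/\ell.
$$
A *Poisson bank* has a $\mathrm{Poisson}(m)$ number of independent elements. The normalization $1/(nm)$ is kept.

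**Lemma 4.3** (A typical cell sees only $H$). *If $\pi_1(H)>0$, then for a Poisson bank*
$$
\max_{\mathsf c\subset\mathcal R}\mathbb P(\mathsf c\text{ is inaccurate}\mid\text{data})=o_P(1).
$$

Heavy data carry their full weight in the loss, but that weight is concentrated in a vanishing fraction of the cells. The next lemma is deterministic. It shows that, where all nearby cells are accurate, a field far from $\bar v:=\operatorname{clip}v^H$ can be improved.

**Lemma 4.4** (Local comparison). *Suppose $\pi_1(H)>0$, and fix $R$, $t_0$ and $\varepsilon\in(0,1)$. There are $\ell$ and $c_1>0$ such that the following holds for large $n$. Suppose $B_\rho(p,2K+2)\subset\mathcal R$ and every cell inside this ball is accurate. If $v\in\mathcal F$ and $\|v(p)-\bar v(p)\|_\infty>2\varepsilon$, then some $v'\in\mathcal F$ equals $v$ outside $B_\rho(p,2K)$ and satisfies*
$$
\widehat{\mathcal L}(v')\le\widehat{\mathcal L}(v)-c_1\tau\delta^d.
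$$

## 5. Sampling

Assumption 1.2 is in force in this section, and the proofs are in Appendix C.1.

**Estimated Sampling Dynamics** Both samplers can be written as
$$
\widetilde X_t=z+\int_0^tv(p_s)\,ds,\qquad p_s=(\widetilde X_{s^-},s^-).
$$
Here $s^-=s$ for the ODE, and $s^-\in[s-\tau,s]$ is the last grid time for Euler's method.

The trajectory depends on the whole bank, so it could in principle seek out the inaccurate cells. We exclude this for all paths simultaneously. Let $N=\lceil T/\tau\rceil$. A *block* is the product of a cube and a window $[i\tau,(i+1)\tau)$, where $0\le i<N$. The $i$-th block of a path $\omega$ is the one containing $(\omega(i\tau),i\tau)$. Since $\tau\le\delta$,
$$
\rho\big(p_s,(\widetilde X_{i\tau},i\tau)\big)\le K+1\qquad\text{for }s\in[i\tau,(i+1)\tau). \tag{4}
$$

**Lemma 5.1** (No path meets many bad blocks). *Fix $R_0$ and an integer $A$. Declare each block good or bad by a rule that depends only on the data and on the bank elements whose times are within $A\tau$ of its window. Suppose that, for a Poisson bank,*
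$$
q:=\sup_{\text{blocks}}\mathbb P(\text{the block is bad}\mid\text{data})=o_P(1).
$$
*Then, for the bank of size $m$, the largest fraction of bad blocks on a path is $o_P(1)$. The maximum is over all paths that start in $[-R_0,R_0]^d$ and are $K$-Lipschitz in $\ell^\infty$.*

**Lemma 5.2** (Stability). *Let $u$ be a fixed continuous field, valued in $[-K,K]^d$ and uniformly Lipschitz in $y$. Let $\nu_u$ be the law generated by its exact flow. Suppose that random sets $\mathcal W\subset\mathcal F$ satisfy, for every $R_0$,*
$$
\sup_{v\in\mathcal W}\ \sup_{\|z\|_\infty\le R_0}\int_0^T\|v(p_s)-u(p_s)\|_\infty\,ds=o_P(1).
$$
*Then $\sup_{v\in\mathcal W}W_2(\pi^v,\nu_u)=o_P(1)$.*

## 6. Conclusion

In the regime studied here, a shared noise bank imposes a ceiling $\theta=m/(\gamma_2\gamma_1^d)$ on the mass that one resolution cube can hold. When some of the target lies far below this ceiling, the data far above it are fitted during training and omitted during generation. For regular targets with enough data, the required bank size is $\gamma_2\gamma_1^{d-k}$.

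The generation theorems give no convergence rate and do not cover coverage of constant order. They concern near-minimizers over $\mathcal F$, which include the minimizers over large ReLU classes. They do not describe gradient descent or networks too small to approach the minimum. It would also be interesting to know what is generated when noise vectors are shared but times are redrawn.

## A. Approximation Error

*Proof of Lemma 3.2.* Write $v^\nu=(D-y)/(1-t)$, where the posterior mean $D(y,t)$ lies in $[0,1]^d$. The flow $Z_t$ of $v^\nu$ from $z$ satisfies
$$
\frac d{dt}\frac{Z_t}{1-t}=\frac{D}{(1-t)^2}.
$$
Hence $Z_t\in(1-t)z+t[0,1]^d$, and $\|v^\nu(Z_t,t)\|_\infty\le\|z\|_\infty+1/(1-T)$.

If $\|z\|_\infty\le K/2$, both $Z_t$ and its velocity stay in $[-K,K]^d$, so the flows of $u$ and $v^\nu$ agree. Otherwise $\|z\|_\infty>K/2\ge1$. Each endpoint is then within $2\|z\|_\infty$ of $z$ in $\ell^\infty$. For $\xi\sim\mathcal N(0,1)$, the mean squared distance between the endpoints is therefore at most
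$$
16d^2\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|>K/2\}\big]\le16d^2e^{-K^2/16}\,\mathbb E\big[\xi^2e^{\xi^2/4}\big]=16\cdot2^{3/2}d^2e^{-K^2/16}.
$$
Its square root is at most $7de^{-K^2/32}$. Finally, the law of $(1-T)X_0+TX_1$ is within $(1-T)(\mathbb E\|X_1-X_0\|^2)^{1/2}\le(1-T)\sqrt{2d}$ of $\nu$. $\square$

## B. Generalization Error

### B.1. Proof of Theorem 4.1

Let $\varepsilon=(m_*/m)^{1/(d+3)}$. The expectation to be bounded is at most $C$, so we may assume $\varepsilon<T$.

**Reduction to cells.** Expand each loss term as $\|Y\|^2+\|v\|^2-2\langle Y,v\rangle$. The average of $\|Y_{ij}\|^2$ has mean absolute deviation at most $C(n^{-1/2}+m^{-1/2})$. Also $m^{-1/2}\le\varepsilon$, because $m_*\ge1$. The other two terms are bounded by $C(1+\|Y\|)$, so times before $\varepsilon$ contribute at most $C\varepsilon$ in expectation.

Partition $\mathbb R^d\times[\varepsilon,T]$ into cells of side $\varepsilon\delta$ and duration $\varepsilon\tau$, with a possibly shorter last time slab. Replacing $v$ on each cell by one of its values there costs a further $C\varepsilon$, uniformly in $v$. It remains to bound the expectation of
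$$
\sum_{\mathsf c}\Big(\Big|\widehat P(\mathsf c)-\int_{\mathsf c}p^{\pi_1}\Big|+\Big\|\widehat F(\mathsf c)-\int_{\mathsf c}h^{\pi_1}\Big\|\Big). \tag{5}
$$
We use that $(1+\|Y\|^2)\phi_x(y,t)\le\psi(y):=Ce^{-\|y\|^2/4}$ for $x\in[0,1]^d$ and $Y=(x-y)/(1-t)$.

**Data fluctuation.** Given the data, the means of $\widehat P(\mathsf c)$ and $\widehat F(\mathsf c)$ are $\int_{\mathsf c}p^\mu$ and $\int_{\mathsf c}h^\mu$. Pointwise,
$$
\mathbb E|p^\mu-p^{\pi_1}|+\mathbb E\|h^\mu-h^{\pi_1}\|\le C\psi/\sqrt n.
$$
This contributes at most $Cn^{-1/2}$ to (5).

**Bank fluctuation.** A coordinate of $\widehat F(\mathsf c)$ equals $m^{-1}\sum_j\Phi_j$, where $\Phi_j=n^{-1}\sum_iY_{ij,a}\mathbf 1\{q_{ij}\in\mathsf c\}$. If $q_{ij}$ and $q_{i'j}$ both lie in $\mathsf c$, then $\|x_i-x_{i'}\|_\infty\le\varepsilon\delta/t_j\le\delta$. The Cauchy–Schwarz inequality gives
$$
\Phi_j^2\le\frac1n\sum_iY_{ij,a}^2\,\mathbf 1\{q_{ij}\in\mathsf c\}\,\mu(B(x_i,\delta)).
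$$
Since $\mathbb E[\mu(B(x_i,\delta))\mid x_i]\le C_0\delta^k+1/n$, the expected conditional variance is at most
$$
\frac Cm\Big(\delta^k+\frac1n\Big)\int_{\mathsf c}\psi.
$$
The same bound holds for $\widehat P(\mathsf c)$. Gaussian decay gives $\sum_{\mathsf c}(\int_{\mathsf c}\psi)^{1/2}\le C(\varepsilon^{d+1}\tau\delta^d)^{-1/2}$. The bank therefore contributes at most
$$
C\Big(\frac{m_*}{m\,\varepsilon^{d+1}}\Big)^{1/2}=C\varepsilon.
$$
Every constant above has the stated polynomial dependence. $\square$

### B.2. Proofs for Section 4.1

*Proof of Lemma 4.2.* Let $Q$ be the cube of $x_1$. Put
$$
a=\pi_1(Q),\qquad D=\mu(Q),\qquad w=\pi_1(B(x_1,\delta))+1/n,
$$
so that $\Lambda(x_1)=\theta/w$. Given $x_1$, the variable $nD-1$ is $\mathrm{Binomial}(n-1,a)$. Since $Q\subset B(x_1,\delta)$, we have $\mathbb E[D/w]\le1$. Moreover,
$$
\mathbb E[1/D\mid x_1]=\frac{1-(1-a)^n}{a}\le\min(n,1/a).
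$$
The ball $B(x_1,\delta)$ lies in the union of $Q$ and its adjacent cubes. Summing over cubes gives $\mathbb E[\pi_1(B(x_1,\delta))/a]\le3^d$. Thus $\mathbb E[w/D]\le1+3^d$.

Both $D/w$ and $w/D$ are therefore bounded in probability. By Assumption 1.3, $\theta/D$ tends in probability to infinity on $\{x_1\in H\}$, and to zero on its complement. A sufficiently slowly growing $b_n$ has the required property, by exchangeability of the data. $\square$

*Proof of Lemma 4.3.* Let $\mu^\circ$ be the light part of $\mu$, and let $r$ be the intermediate mass. Lemma 4.2 gives $r=o_P(1)$ and $\|\mu^\circ-\mu|_H\|_{\mathrm{TV}}=o_P(1)$. The kernels defining $p^\nu$ and $h^\nu$ are bounded and equicontinuous on $\mathcal R$. By the law of large numbers,
$$
\sup_{\mathcal R}\big(|p^{\mu^\circ}-p^H|+\|h^{\mu^\circ}-h^H\|\big)=o_P(1). \tag{6}
$$
On $\mathcal R$, labels are bounded by $(1+R)/(1-T)$ in $\ell^\infty$, and $p^H$ is bounded below. In particular $P(\mathsf c)\ge c\tau\delta^d$. Condition on the data and consider the three kinds of points.

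**Heavy points.** By (3), the probability that any heavy training point lies in $\mathsf c$ is at most
$$
m\cdot\frac{C\tau\delta^d}{b\theta}=\frac Cb.
$$

**Intermediate points.** Their expected absolute contribution to $\widehat P(\mathsf c)$ and $\widehat F(\mathsf c)$ is at most $Cr\tau\delta^d$.

**Light points.** For one bank element, put
$$
\Phi(t,z)=\mu^\circ\{x:(tx+(1-t)z,t)\in\mathsf c\}.
$$
Because $t\ge t_0$ on $\mathsf c$, the set in braces meets at most $(t_0^{-1}+2)^d$ cubes. Hence $\Phi\le C\theta/b$. Also $\mathbb E\Phi\le C\tau\delta^d$. The variance of the light contribution to $\widehat P(\mathsf c)$ is
$$
\frac{\mathbb E\Phi^2}{m}\le\frac{C\theta\tau\delta^d}{bm}=\frac{C(\tau\delta^d)^2}{b}.
$$
Since labels are bounded, the same estimate holds for $\widehat F(\mathsf c)$. By (6), the means are $P(\mathsf c)+o_P(\tau\delta^d)$ and $F(\mathsf c)+o_P(\tau\delta^d)$.

All these bounds are uniform in $\mathsf c$. Markov's and Chebyshev's inequalities finish the proof. $\square$

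*Proof of Lemma 4.4.* In this proof, $c$ and $C$ do not depend on $\ell$, and $\operatorname{av}$ denotes the average over training pairs.

Suppose $v_a(p)>\beta+2\varepsilon$, where $\beta=\bar v_a(p)$. The opposite sign is symmetric. Then $\beta<K$, so $\beta\ge v_a^H(p)$. Change only coordinate $a$, setting
$$
v'_a=\min\{v_a,\ \beta+\varepsilon+\rho(\cdot,p)\},\qquad g=v_a-v'_a.
$$
Then $v'\in\mathcal F$. The function $g$ is $2$-Lipschitz, takes values in $[0,2K]$, and vanishes outside $B_\rho(p,2K)$. It is at least $\varepsilon/2$ on $B_\rho(p,\varepsilon/4)$.

Where $g>0$, both $v_a$ and $v'_a$ are at least $v_a^H(p)+\varepsilon$. Therefore
$$
\widehat{\mathcal L}(v)-\widehat{\mathcal L}(v')=\operatorname{av}\big[g\,(v_a+v'_a-2Y_a)\big]\ge2\varepsilon\operatorname{av}[g]+2\operatorname{av}\big[g\,(v_a^H(p)-Y_a)\big]. \tag{7}
$$

**First term.** Cells have $\rho$-diameter $2/\ell$. If $\ell\ge16/\varepsilon$, the cells meeting $B_\rho(p,\varepsilon/8)$ lie in $B_\rho(p,\varepsilon/4)$. By accuracy, they carry empirical mass at least $c\varepsilon^{d+1}\tau\delta^d$. The first term in (7) is thus at least $c\varepsilon^{d+3}\tau\delta^d$.

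**Second term.** Let $\mathsf c$ meet $B_\rho(p,2K)$. It lies in $B_\rho(p,2K+2)$, so it is accurate. Replacing $g$ by one of its values on $\mathsf c$ causes an error at most $CP(\mathsf c)/\ell$, since labels are bounded on $\mathcal R$. Accuracy also gives
$$
|v_a^H(p)\widehat P(\mathsf c)-\widehat F_a(\mathsf c)|\le\frac{CP(\mathsf c)}\ell+\int_{\mathsf c}|v_a^H(p)-v_a^H|\,p^H.
$$
The last integral is at most $P(\mathsf c)/\ell$ for large $n$, because $v^H$ is uniformly continuous on $\mathcal R$ and $\delta,\tau\to0$. Summing over cells bounds the absolute value of the second term by $C\tau\delta^d/\ell$.

A sufficiently large fixed $\ell$ proves the claim. $\square$

## C. Sampling Analysis

### C.1. Proofs for Section 5

*Proof of Lemma 5.1.* Condition on the data. The first cube of a path has at most $(2R_0\gamma_1+3)^d$ possible values. Because $\tau\le\delta$, each later cube has at most $(2K+3)^d$ possible values given its predecessor. Since $\gamma_1\le N/T$, there are at most $e^{CN}$ block sequences.

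Let $L=4(2A+1)$. Windows whose indices are congruent modulo $L$ have disjoint $A\tau$-neighborhoods. For large $n$, the union of these neighborhoods has length at most $T/2$. For a Poisson bank, any $s$ specified blocks in such windows are all bad with probability at most $q^s$, by independence.

The bank of size $m$ is a Poisson bank conditioned on its size. Restrict both to a set of times occupying a fraction $\alpha\le1/2$ of $[0,T]$. At a configuration of $k'$ elements, the density of the first restriction with respect to the second is
$$
\frac{\mathbb P\big(\mathrm{Poisson}((1-\alpha)m)=m-k'\big)}{\mathbb P(\mathrm{Poisson}(m)=m)}.
$$
By Stirling's formula, the numerator is $O(m^{-1/2})$ and the denominator is of order $m^{-1/2}$. The ratio is therefore bounded by a universal constant.

If a sequence has at least $\eta N$ bad blocks, then at least $\eta N/L$ of their indices are congruent modulo $L$. A union bound over sequences and index sets bounds the probability that such a sequence exists by
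$$
C\,e^{CN}\,2^N\,q^{\eta N/L}.
$$
For each fixed $\eta>0$, this tends to zero in probability. $\square$

*Proof of Lemma 5.2.* Let $Z_t$ be the exact flow of $u$ from the same seed, and let $\zeta$ be the spatial Lipschitz constant of $u$ in $\ell^\infty$. Grönwall's inequality gives
$$
\|\widetilde X_T-Z_T\|_\infty\le e^{\zeta T}\int_0^T\Big(\|v(p_s)-u(p_s)\|_\infty+\|u(p_s)-u(\widetilde X_s,s)\|_\infty\Big)\,ds.
$$
For $\|z\|_\infty\le R_0$, the first term is controlled by hypothesis. The second tends to zero uniformly, because $u$ is uniformly continuous on compact sets and $s-s^-\le\tau$.

For every seed, $\|\widetilde X_T-Z_T\|_\infty\le2K$. The remaining seeds thus contribute at most $4K^2d\,\mathbb P(\|z\|_\infty>R_0)$ to $W_2^2$. Let $n\to\infty$ and then $R_0\to\infty$. $\square$

### C.2. Proof of Main Results

*Proof of Theorem 1.4(a).* Fix $R_0$, $t_0$ and $\varepsilon$. Set $R=R_0+K+1$, and take $\ell$ and $c_1$ from Lemma 4.4.

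Declare a block bad if some cell contained in $\mathcal R$, within $\rho$-distance $3K+3$ of the block, is inaccurate. A bounded number of cells is involved. Lemmas 4.3 and 5.1 show that every sampling path from $[-R_0,R_0]^d$ has only an $o_P(1)$ fraction of bad blocks, uniformly over paths.

Fix $v\in\widehat{\mathcal V}$ and one of its sampling paths. Call an index $i$ *wrong* if all of the following hold:

- $i\tau\in[2t_0,T-t_0]$;
- the $i$-th block is good;
- $\|v(p_s)-\bar v(p_s)\|_\infty>2\varepsilon$ for some $s$ in the $i$-th window.

By (4), Lemma 4.4 applies at such a point $p_s$ for large $n$.

Suppose there are $W$ wrong indices, and put $L'=\lceil2K\rceil+3$. At least $W/L'$ of them are congruent modulo $L'$. Their witnessing points are more than $2K$ apart in $\rho$. Apply Lemma 4.4 at these points in succession. Each application leaves the values at the other points unchanged, so the loss falls by at least $c_1\tau\delta^dW/L'$ in total. Near-minimality gives
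$$
\tau W\le L'\Delta\gamma_1^d/c_1\to0.
$$
Consequently, uniformly over $v\in\widehat{\mathcal V}$ and $\|z\|_\infty\le R_0$,
$$
\int_0^T\|v(p_s)-\bar v(p_s)\|_\infty\,ds\le2\varepsilon+6Kt_0+o_P(1).
$$
Since $\varepsilon$ and $t_0$ are arbitrary, Lemma 5.2 applies with $u=\bar v$. Lemma 3.2 with $\nu=\pi_1(\cdot\mid H)$ completes the proof. $\square$

*Proof of Theorem 1.4(b).* Fix $t_0>0$. Call a pair $(i,j)$ *exceptional* if any of the following holds:

1. $t_j<t_0$.
2. The point $x_i$ is intermediate.
3. $\rho(q_{ij},q_{i'j'})\le2K$ for some heavy $x_{i'}$ and some $j'\ne j$.
4. The point $x_i$ is light and lies within $\ell^\infty$-distance $2K\delta/t_0$ of a heavy data point.

The first two conditions have probabilities $t_0/T$ and $o(1)$. Conditioning on the data and on $(t_j,z_j)$, the bound (3) shows that the third has probability at most $C/b$. The fourth involves at most $C/(b\theta)$ light cubes, so it has probability at most $C/b^2$. The fraction $\eta$ of exceptional pairs therefore satisfies $\mathbb E\eta\le t_0/T+o(1)$.

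Let $I$ be the set of nonexceptional pairs with $x_i$ heavy, and let $S=\{q_{ij}:(i,j)\in I\}$. Set $f(q_{ij})=\operatorname{clip}Y_{ij}$ on $S$. Two such points with different $j$ are more than $2K$ apart. For equal $j$ and $\gamma_1t_0\ge1$,
$$
\|Y_{ij}-Y_{i'j}\|_\infty=\|x_i-x_{i'}\|_\infty\le\rho(q_{ij},q_{i'j}).
$$
So $f$ is well defined and satisfies the hypothesis of Lemma 3.1. Given $v\in\widehat{\mathcal V}$, let $v'$ be the field obtained by patching $f$ into $v$. By conditions 3 and 4, $v'=v$ at every nonexceptional light training point.

The projection inequality $\|v-Y\|^2\ge\|v-\operatorname{clip}Y\|^2+\|\operatorname{clip}Y-Y\|^2$ now yields
$$
\Delta\ge\widehat{\mathcal L}(v)-\widehat{\mathcal L}(v')\ge\frac1{nm}\sum_{(i,j)\in I}\|v(q_{ij})-\operatorname{clip}Y_{ij}\|^2-\frac C{nm}\sum_{\text{exceptional}}(1+\|z_j\|).
$$
By Cauchy–Schwarz, the last term has expectation at most $C\sqrt{\mathbb E\eta}$, with $C$ independent of $t_0$.

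Pairs with $x_i\notin H$ that are not in $I$ form a fraction at most $\eta+o_P(1)$, by Lemma 4.2. Each has squared error at most $4K^2d$. Let $n\to\infty$ and then $t_0\to0$. $\square$

*Proof of Corollary 1.5.* We have $\theta=\gamma_1^{-k_*+o(1)}$ and, almost everywhere, $\pi_1(B(x,\delta))=\gamma_1^{-k(x)+o(1)}$. Together with $1/n\le\gamma_1^{-k_*-c}$, this gives $\Lambda(x)\to\infty$ when $k(x)>k_*$. It gives $\Lambda(x)\to0$ when $k(x)<k_*$. Thus Assumption 1.3 holds. $\square$

*Proof of Theorem 1.6.* On the support, $\Lambda\asymp m/m_*$. Part (a) follows from Theorem 1.4(a) with $H=[0,1]^d$.

For (b), put $u(y,t)=\operatorname{clip}v^\nu(\operatorname{clip}y,t)$. This fixed field is globally Lipschitz, so it belongs to $\mathcal F$ for large $n$. Take an exact minimizer, and use Lemma 3.1 to patch its training values into $u$. The result $v$ is again an exact minimizer. It equals $u$ at distance at least $2K$ from the training set.

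Declare a block bad if a training point lies within $\rho$-distance $3K+1$ of it. By regularity, the data occupy at most $\min(n,C\gamma_1^k)$ cubes. By (3), a block is bad with conditional probability at most
$$
C\theta\min(n,\gamma_1^k)\le Cm/m_*\to0.
$$
On good blocks, (4) gives $v(p_s)=u(p_s)$. Lemmas 5.1, 5.2 and 3.2 finish the proof. $\square$

*Proof of Theorem 1.7.* Take $H=[0,1]^d$. Given the data, the $nm$ triples of index, time and noise are independent and identically distributed. For their Poisson version, $\widehat P(\mathsf c)$ and $\widehat F(\mathsf c)$ have means $\int_{\mathsf c}p^\mu$ and $\int_{\mathsf c}h^\mu$. For $\mathsf c\subset\mathcal R$, their variances are at most
$$
\frac{C\tau\delta^d}{nm}=\frac{C(\tau\delta^d)^2}{n\theta}=o\big((\tau\delta^d)^2\big).
$$
The law of large numbers gives (6) with $\mu$ in place of $\mu^\circ$. Hence the conclusion of Lemma 4.3 holds.

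The proof of Lemma 4.4 uses only accuracy and bounded labels. The proof of Lemma 5.1 uses only that the sampled elements are independent and identically distributed with uniform times. Both apply to the triples, and the proof of Theorem 1.4(a) gives the result. $\square$
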